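\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand\ens[1]{\{1,\dots,#1\}}
\def\Var{\mathrm{Var}\,}
\def\esp{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\un{\mathbf{u}}
\def\ind{\mathbf{1}}

\title{Longest Common Subsequences:\\ Majorization and the Uniform Law on Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected length of the longest common subsequences of two independent i.i.d.\ words of length $n$ is studied as a function of the law of the letters. On an alphabet of $m$ letters, with $m$ large, the uniform law is shown to be the unique minimizer for every $n\leq\exp(m^c)$, where $c>0$ is an absolute constant. For larger $n$, and for the Chv\'atal--Sankoff constant, every minimizer lies within $\exp(-m^c)$ of the uniform law. Both facts follow from a sharp form of Schur-convexity, valid for laws without heavy letters and in a similar range of lengths. As a further application, the uniform constants satisfy $\gamma_m-\gamma_{m+1}\sim m^{-3/2}$. The proofs combine an involution exchanging two letters with a bound on the width of the set of near-optimal alignments.
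\end{abstract}

\section{Introduction and preliminary results}

Let $X_1,X_2,\dots,Y_1,Y_2,\dots$ be independent letters with a common law $p=(p_a)$ on a finite alphabet. Let $LCS(\cdot\,;\cdot)$ denote the length of the longest common subsequences of two words, and let $LC_n:=LCS(X_1\cdots X_n;Y_1\cdots Y_n)$. By superadditivity \cite{CS},
\[
\gamma(p):=\lim_{n\to\infty}\frac{\esp_pLC_n}{n}=\sup_{n\geq1}\frac{\esp_pLC_n}{n}.
\]
We write $\un_m$ for the uniform law on $m$ letters, $\gamma_m:=\gamma(\un_m)$, and $\|\cdot\|$ for the Euclidean norm.

Does a bias in the letters always lengthen the common subsequences? Deslandes and Houdr\'e point out in \cite[Section 1.4]{DH1} that it is unknown whether $\un_m$ minimizes $\gamma$. In \cite[Section 4.4]{DH2} they tie this question to the order of the variance: through a Russo--Margulis formula, the slope of $p\mapsto\esp_pLC_n$ bounds from below the last term of their decomposition of $\Var LC_n$. They also record there that, already for two letters, the expected monotonicity and convexity of $\gamma$ are unproved.

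What is known concerns strong biases. When one letter has probability very close to one, turning another letter into it tends to increase $LC_n$, see \cite{LM,HM}. In the binary case, numerical bounds show that $\gamma(p)>\gamma_2$ when one letter has probability at most $0.096$, see \cite{DH2}. For large alphabets, the closest result is that of Kiwi, Loebl and Matou\v{s}ek \cite{KLM}, who proved that $\gamma_m\sim2/\sqrt m$ by a comparison with longest increasing subsequences. Such an estimate cannot order two laws whose constants differ by less than its error term. Some caution is also in order, since the uniform law is not the minimizer in the analogous problem for two i.i.d.\ permutations \cite{HX}.

We show below that the comparison with increasing subsequences also holds for \emph{differences} of expectations, with a small relative error, however close the two laws are. Let $H(t)$ be the size of a longest increasing chain in a Poisson process of unit intensity on a rectangle of area $t$, and let $\mu(t):=\esp H(t)$. This function is strictly increasing, and $\mu(t)\sim2\sqrt t$. Recall that $p$ \emph{majorizes} $q$ if, for every $k$, the $k$ largest coordinates of $p$ sum to at least as much as those of $q$, the shorter vector being padded with zeros.

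\begin{thm}\label{thm:schur}
There is an absolute constant $\kappa>0$ such that, for every $\eta\in(0,1)$, the following holds for all $\varepsilon\leq\varepsilon_0(\eta)$. Let $p$ majorize $q$, and assume that $\|p\|_\infty\leq\varepsilon\|q\|$. If $1\leq n\leq\exp(\varepsilon^{-\kappa})$ and $q$ is not a rearrangement of $p$, then
\begin{equation}\label{eq:schur}
1-\eta\leq\frac{\esp_pLC_n-\esp_qLC_n}{\mu(n^2\|p\|^2)-\mu(n^2\|q\|^2)}\leq1+\eta,
\end{equation}
and in particular $\esp_pLC_n>\esp_qLC_n$. Moreover,
\begin{equation}\label{eq:schurgamma}
\big|\gamma(p)-\gamma(q)-2(\|p\|-\|q\|)\big|\leq\eta(\|p\|-\|q\|)+\exp(-\varepsilon^{-\kappa}/3).
\end{equation}
\end{thm}

For the comparison with the uniform law, no assumption on $\|p\|_\infty$ is needed.

\begin{thm}\label{thm:min}
There are absolute constants $c>0$ and $m_0$ such that the following holds for all $m\geq m_0$ and every law $p$ on $m$ letters.
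\begin{enumerate}[label=(\roman*)]
\item If $1\leq n\leq\exp(m^c)$, then
\[
\esp_pLC_n\geq\esp_{\un_m}LC_n+c\,\min\big(n^2,n\sqrt m\big)\min\big(\|p-\un_m\|^2,m^{-2}\big).
\]
For these $n$, the uniform law is therefore the unique minimizer of $\esp_pLC_n$.
\item If $\|p-\un_m\|\geq\exp(-m^c)$, then $\esp_pLC_n>\esp_{\un_m}LC_n$ for every $n\geq1$, and $\gamma(p)>\gamma_m$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:gamma}
As $m\to\infty$, $\gamma_m-\gamma_{m+1}\sim m^{-3/2}$. In particular, $(\gamma_m)$ is eventually strictly decreasing.
\end{cor}

Thus the minimization problem is solved exactly as soon as the alphabet is large and has at least $(\log n)^{1/c}$ letters. For $\gamma$ itself, it is solved on large alphabets outside a ball of radius $\exp(-m^c)$. We do not settle what happens inside that ball, and we prove nothing about the binary case or about convexity.

Section~\ref{sec:exchange} compares the effects of putting a letter $a$, or a letter $b$, at one site. An involution extracts the factor $p_a-p_b$ from the main term and from all the error terms. These errors are small when the near-optimal alignments occupy a narrow set, which is proved in Section~\ref{sec:width}. Section~\ref{sec:law} derives the above results, along with a lower bound on the variance.

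Let us first gather what is needed on $H$. By \cite{BDJ}, $(H(t)-2\sqrt t)/t^{1/6}$ converges in law, as $t\to\infty$, to the Tracy--Widom distribution, which has full support. By \cite{Sep}, see also \cite[(1.19)]{BDJ}, $\pr(H(M^2)>xM)\leq e^{-MI(x)}$ for integers $M\geq1$ and $x\geq2$, where $I(x)=2x\,\mathrm{arccosh}(x/2)-2\sqrt{x^2-4}$. Since $I(2+y)\geq y^{3/2}$ on $[0,1]$,
\begin{equation}\label{eq:sep}
\pr\big(H(M^2)>2M+xM^{1/3}\big)\leq\exp(-x^{3/2}),\qquad0\leq x\leq M^{2/3}.
\end{equation}
Counting chains, or common subsequences, of size $r$ also gives
\begin{equation}\label{eq:first}
\pr(H(t)\geq r)\leq\frac{t^r}{r!^2},\qquad\pr\big(LCS(X_1\cdots X_k;Y_1\cdots Y_n)\geq r\big)\leq\frac{(kn\|p\|^2)^r}{r!^2}.
\end{equation}
Below, $C$ is an absolute constant whose value may vary, and $\asymp$ denotes equality up to absolute positive factors.

\begin{lem}\label{lem:tails}
There is an integer $C_0\geq1$ such that, for $R$ large, $\sigma:=R^{1/3}(\log R)^{2/3}$ and $t\in[R^2/3,2R^2]$,
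\[
\pr\big(H(t)>2\sqrt t+4\sigma\big)\leq R^{-5}\qquad\text{and}\qquad\pr\big(H(t)>2\sqrt t+6\sigma\big)\geq R^{-C_0}.
\]
\end{lem}

\begin{proof}
For the first bound, use \eqref{eq:sep} with $M=\lceil\sqrt t\rceil$ and $x=3(\log R)^{2/3}$. For the second, place $r=\lceil30\log R\rceil$ rectangles of area $t/r^2$ along the diagonal. Independently, each contains a chain of size at least $2\sqrt t/r+(t/r^2)^{1/6}$ with a probability bounded below by an absolute constant $c_0>0$. With probability at least $c_0^r$, concatenation then gives $H(t)\geq2\sqrt t+r^{2/3}t^{1/6}>2\sqrt t+6\sigma$.
\end{proof}

\begin{lem}\label{lem:concave}
The sequence $k\mapsto\esp LCS(X_1\cdots X_k;Y_1\cdots Y_n)$ is concave. The function $\mu$ is concave and continuously differentiable, with $\mu'>0$, $\mu'(0)=1$, and $\mu'(t)\sim t^{-1/2}$ as $t\to\infty$. In particular, $\mu'(t)\asymp\min(1,t^{-1/2})$.
\end{lem}

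\begin{proof}
Any words $U,V,W,y$ satisfy the classical crossing inequality
\[
LCS(UVW;y)+LCS(V;y)\leq LCS(UV;y)+LCS(VW;y).
\]
Indeed, in the planar alignment grid, an optimal path from $(0,0)$ to $(|UVW|,|y|)$ shares a vertex with an optimal path from $(|U|,0)$ to $(|UV|,|y|)$, and their final parts can be exchanged. Taking expectations gives the first claim. A finite set of points with distinct coordinates is encoded by two words, with one letter per point, so the same inequality gives $\mu(t+2s)+\mu(t)\leq2\mu(t+s)$.

Next, $\mu'(t)=\sum_{k\geq0}e^{-t}t^k(l_{k+1}-l_k)/k!$, where $l_k$ is the expected size of a longest chain among $k$ uniform points. As $0\leq l_{k+1}-l_k\leq1=l_1-l_0$, the function $\mu'$ is continuous and positive, and $\mu'(0)=1$. Finally, $\mu(t)\sim2\sqrt t$ by the limit theorem and \eqref{eq:first}. The concave functions $x\mapsto\mu(tx)/\sqrt t$ thus converge to $2\sqrt x$, and so their derivatives at $1$ converge to $1$.
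\end{proof}

\section{On exchanging two letters}\label{sec:exchange}

In this section $p$ and $n$ are arbitrary. Let $Z=(Z_1,\dots,Z_{2n}):=(X_1,\dots,X_n,Y_1,\dots,Y_n)$, and call its indices \emph{sites}. A \emph{pair} $(i,j)\in\ens n^2$ joins the sites $i$ and $n+j$. An \emph{alignment} is a set of pairs which is strictly increasing in both coordinates, so that $LC_n$ is the largest size of an alignment whose pairs all join equal letters.

Say that $(i,j)$ is \emph{pivotal} if
\[
LCS(X_1\cdots X_{i-1};Y_1\cdots Y_{j-1})+LCS(X_{i+1}\cdots X_n;Y_{j+1}\cdots Y_n)
\]
equals the $LCS$ of the two words with $X_i$ and $Y_j$ deleted. This event does not depend on $X_i$ or $Y_j$. Let $A_v$ be the expected number of pivotal pairs containing the site $v$. For two distinct letters $a,b$, let
\[
g_v^{a,b}:=LC_n^{v,a}-LC_n^{v,b}\in\{-1,0,1\},
\]
where $LC_n^{v,a}$ is $LC_n$ with $Z_v$ replaced by $a$. Differentiating the product measure, with $e_a$ the unit mass at $a$, gives
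\begin{equation}\label{eq:russo}
\frac{d}{dt}\Big|_{t=0}\esp_{p+t(e_a-e_b)}LC_n=\sum_{v=1}^{2n}\esp_p\,g_v^{a,b}.
\end{equation}
We wish to show that $\esp g_v^{a,b}$ is close to $(p_a-p_b)A_v$. To do so, we exchange $a$ and $b$ on a small set of sites. This is in the spirit of the cluster flips of Swendsen and Wang \cite{SW}. Here, however, an exchange can create new optimal alignments, and the set has to be defined so that it can still be recognized afterwards.

\subsection{An involution}

Fix $v,a,b$, and let $z$ be a configuration of letters on the sites other than $v$. Then $g:=g_v^{a,b}$ is a function of $z$. Let $L_0(z)$ be the $LCS$ of the words with $v$ deleted, and let $S:=\{w\neq v:z_w\in\{a,b\}\}$. For $F\subset S$, write $F^+:=F\cup\{v\}$.

A pair is \emph{$F$-admissible} if it joins two equal letters of $z$, or if it has both ends in $S^+$ and at least one end in $F^+$. In other words, the sites of $F^+$ are allowed to match both $a$ and $b$. An \emph{$F$-alignment} is an alignment of size at least $L_0(z)$ made of $F$-admissible pairs. A pair \emph{leaves} $F^+$ if exactly one of its ends is in $F^+$. We call $F$ \emph{closed} if no $F$-alignment contains a pair leaving $F^+$.

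If $F'\subset F$, every $F'$-alignment is an $F$-alignment. A pair leaving $(F_1\cap F_2)^+$ leaves $F_1^+$ or $F_2^+$. Hence the intersection of two closed sets is closed. Since $S$ is closed, there is a smallest closed set, which we denote by $F(z)$. Let $\bar z$ be obtained from $z$ by exchanging $a$ and $b$ on $F(z)$.

\begin{lem}\label{lem:involution}
For every $z$, $L_0(\bar z)=L_0(z)$, $g(\bar z)=-g(z)$ and $F(\bar z)=F(z)$. In particular, $z\mapsto\bar z$ is an involution.
\end{lem}

\begin{proof}
Let $F=F(z)$. The set $S$ and the $F$-admissible pairs are the same for $z$ and $\bar z$. Consider an alignment of size at least $L_0(z)$ which joins equal letters of $z$, or equal letters of $\bar z$, the site $v$ being deleted or given one of the letters $a,b$. It is an $F$-alignment for $z$, so each of its pairs has both ends in $F^+$ or none. Exchanging $a$ and $b$ on $F^+$ therefore preserves all its matches. It follows that $L_0(\bar z)=L_0(z)$, $LC_n^{v,a}(\bar z)=LC_n^{v,b}(z)$ and $LC_n^{v,b}(\bar z)=LC_n^{v,a}(z)$.

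Now let $F'\subset F$. An $F'$-alignment, for $z$ or for $\bar z$, is an $F$-alignment, and so none of its pairs leaves $F^+$. A pair which does not leave $F^+$ is $F'$-admissible for $z$ if and only if it is so for $\bar z$. Hence $z$ and $\bar z$ have the same $F'$-alignments, and the same closed subsets of $F$. This gives $F(\bar z)=F$.
\end{proof}

From now on, $z=(Z_w)_{w\neq v}$ is random, and $F=F(z)$.

\begin{lem}\label{lem:main}
Let $s:=p_a+p_b>0$. Then
\[
\big|\esp g-(p_a-p_b)A_v\big|\leq\frac{2|p_a-p_b|}{s}\,\esp\big(|F|\ind_{|F|\geq2}\big).
\]
\end{lem}

\begin{proof}
Let $\theta:=(p_a-p_b)/s$, let $\alpha$ and $\beta$ be the numbers of $a$'s and of $b$'s on $F$, and let
\[
\omega(z):=\frac{p_a^\alpha p_b^\beta-p_a^\beta p_b^\alpha}{p_a^\alpha p_b^\beta+p_a^\beta p_b^\alpha},
\]
with $0^0=1$ and $0/0=0$. Then $\pr(z)-\pr(\bar z)=\omega(z)(\pr(z)+\pr(\bar z))$. By Lemma~\ref{lem:involution}, both $g$ and $\omega$ change sign under the involution, so
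\[
\esp g=\frac12\sum_z\big(\pr(z)-\pr(\bar z)\big)g(z)=\esp(\omega g).
\]
If $\theta=\tanh h$, then $\omega=\tanh((\alpha-\beta)h)$, whence $|\omega|\leq|\theta||F|$. This bound is also clear when $|\theta|=1$.

Let $T$ be the number of sites $w\in S$ which form a pivotal pair with $v$. Pivotality is independent of $Z_w$, so $\esp T=sA_v$. Each such pair belongs to an alignment of size at least $L_0$ whose other pairs join equal letters. This is an $F$-alignment, so $w\in F$. Thus $T\leq|F|$, and $|\omega g-\theta T|\leq2|\theta||F|$. It remains to check that $\omega g=\theta T$ when $|F|\leq1$.

If $F=\emptyset$, both sides vanish. Let $F=\{w\}$. In an $F$-alignment, $v$ and $w$ can only be joined to each other. Deleting $w$ as well as $v$ therefore leaves the $LCS$ equal to $L_0$. Giving $v$ the letter of $\{a,b\}$ which differs from $z_w$ yields the length $L_0$. Giving it the letter $z_w$ yields $L_0+1$ if $v$ and $w$ form a pivotal pair, and $L_0$ otherwise. So $(\omega,g)=(\theta,T)$ if $z_w=a$, while $(\omega,g)=(-\theta,-T)$ if $z_w=b$.
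\end{proof}

\subsection{A generic error bound}

Define the \emph{deficit} of the pair $(i,j)$ by
\[
\delta(i,j):=LC_n-LCS(X_1\cdots X_i;Y_1\cdots Y_j)-LCS(X_{i+1}\cdots X_n;Y_{j+1}\cdots Y_n),
\]
and let $G_d=G_d(Z)$ be the graph on the $2n$ sites whose edges are the pairs of deficit at most $d$. Its maximal degree is denoted by $\deg G_d$. Changing one letter changes every deficit by at most $2$.

\begin{prop}\label{prop:generic}
Let $t$ be an integer with $2^t\geq8n$, and let $\Delta\geq1$ satisfy $e(p_a+p_b)\Delta\leq1/2$. Then
\[
\big|\esp g_v^{a,b}-(p_a-p_b)A_v\big|\leq|p_a-p_b|\Big(104(p_a+p_b)\Delta^2+8n^2\,\pr(\deg G_{6t}>\Delta)\Big).
\]
\end{prop}

\begin{proof}
We may assume that $s=p_a+p_b>0$. First, if $|F|\geq r$, there is a set $U\subset F$ of $r$ sites such that $U^+$ is connected in $G_{r+1}$. Indeed, suppose that a set $F'\subset F$ of fewer than $r$ sites has been built, starting from $\emptyset$. It is not closed, so some $F'$-alignment contains a pair leaving $(F')^+$. As $F$ is closed, the other end of this pair lies in $F\setminus F'$. Removing the at most $r$ pairs which meet $(F')^+$ leaves an alignment of equal letters, of size at least $L_0-r\geq LC_n-1-r$. The leaving pair thus has deficit at most $r+1$, and we add its other end to $F'$.

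Let $\mathcal G:=\{\deg G_{5t+1}\leq\Delta\}$ and $1\leq r\leq t$. For a fixed set $U$ of $r$ sites other than $v$, let $Z^U$ be $Z$ with the letters on $U$ replaced by independent copies. Then
\[
G_{r+1}(Z)\subset G_{3r+1}(Z^U)\subset G_{5t+1}(Z).
\]
Moreover, $Z^U$ has the law of $Z$ and is independent of the event $\{U\subset S\}$, whose probability is $s^r$. A graph of maximal degree at most $\Delta$ has at most $(e\Delta)^r$ connected sets of $r+1$ vertices containing a given vertex. Therefore
\[
\pr(|F|\geq r,\mathcal G)\leq s^r\sum_{|U|=r}\pr\big(U^+\text{ is connected in }G_{3r+1},\ \deg G_{3r+1}\leq\Delta\big)\leq x^r,
\]
where $x:=es\Delta\leq1/2$. In the same way, resampling a single site and using $5t+3\leq6t$,
\[
\pr(F\neq\emptyset,\mathcal G^c)\leq\sum_{w\neq v}\pr\big(w\in S,\ \deg G_{6t}(Z^{\{w\}})>\Delta\big)\leq2ns\,\pr(\deg G_{6t}>\Delta).
\]
Since $|F|\leq2n$, $\sum_{r\geq2}rx^r\leq6x^2$ and $2nx^t\leq8n2^{-t}x^2\leq x^2$, we get
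\[
\esp\big(|F|\ind_{|F|\geq2}\big)\leq7x^2+4n^2s\,\pr(\deg G_{6t}>\Delta).
\]
Lemma~\ref{lem:main} and $14e^2\leq104$ finish the proof.
\end{proof}

\section{On the width of the set of near-optimal alignments}\label{sec:width}

With $C_0$ as in Lemma~\ref{lem:tails}, let $K:=27C_0+31$. Throughout this section, $\tau$ is an integer larger than an absolute constant, $\rho:=\|p\|$, $N:=n\rho$, and we assume that
\begin{equation}\label{eq:standing}
\|p\|_\infty\leq\tau^{-3K}\rho\qquad\text{and}\qquad n\leq e^\tau.
\end{equation}

\begin{prop}\label{prop:width}
Under \eqref{eq:standing}, $\pr\big(\deg G_{\tau^2}>\tau^K/\rho\big)\leq e^{-5\tau}$.
\end{prop}

The proof uses the scales
\[
\ell:=\tau^8,\qquad R:=\tau^{27},\qquad\sigma:=R^{1/3}(\log R)^{2/3}\geq\tau^9,\qquad J:=20\tau R^{C_0}.
\]
We also set $\lambda_*:=\tau^{-3K}=\tau^{-12}R^{-3C_0-3}$. Every smallness condition on $\lambda_*$ used below follows from this identity. Note that $\rho\leq\lambda_*$, since $\rho^2\leq\|p\|_\infty$, and so $3N\leq e^\tau$.

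\subsection{Connection with a Poisson process}

Let $\lambda_a:=p_a/\rho$, so that $\sum_a\lambda_a^2=1$ and $\lambda_a\leq\lambda_*$. Let the $\xi_a$'s and $\zeta_a$'s be independent Poisson processes on $(0,\infty)$, with $\xi_a$ and $\zeta_a$ of intensity $\lambda_a$. The superpositions $\xi=\bigcup_a\xi_a$ and $\zeta=\bigcup_a\zeta_a$ have intensity $1/\rho$. Their labels, read from left to right, are i.i.d.\ with law $p$ and independent of the positions. We take these labels as the $X_i$'s and the $Y_j$'s, and let $\Pi:=\bigcup_a\xi_a\times\zeta_a$.

A \emph{box} is a set $Q=(x,x']\times(y,y']$, and $|Q|$ is its area. Let $L(Q)$ be the largest size of a chain in $\Pi\cap Q$, strictly increasing in both coordinates. This is the $LCS$ of the corresponding subwords. We also write $L(z,z')$ for $L(Q)$, where $z=(x,y)$ and $z'=(x',y')$. The next two lemmas follow the approach of \cite{KLM}.

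\begin{lem}\label{lem:tv}
If the sides of $Q$ are at most $s\leq1/\lambda_*$, the total variation distance between the laws of $L(Q)$ and of $H(|Q|)$ is at most $5\lambda_*s^3$.
\end{lem}

\begin{proof}
Let $s_1,s_2$ be the sides and $\pi_a:=\lambda_a^2s_1s_2$. The set $(\xi_a\times\zeta_a)\cap Q$ has exactly one point, which is then uniform, with probability $\pi_ae^{-\lambda_a(s_1+s_2)}$. It has two or more points with probability at most $\lambda_a^3s^3$. For a Poisson process of intensity $\lambda_a^2$ on $Q$, these probabilities are $\pi_ae^{-\pi_a}$ and at most $\pi_a^2$. The two laws are thus within $5\lambda_a^3s^3$ of each other. Couple them independently for all $a$, and use $\sum_a\lambda_a^2=1$ and $\sum_a\lambda_a^3\leq\lambda_*$.
\end{proof}

\begin{lem}\label{lem:shape}
With probability at least $1-e^{-8\tau}$, every box $Q\subset[0,e^\tau]^2$, with sides $s_1,s_2$, satisfies
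\begin{equation}\label{eq:shape}
\big|L(Q)-2\sqrt{s_1s_2}\big|\leq2\tau^{-3}(s_1+s_2+\ell).
\end{equation}
\end{lem}

\begin{proof}
First, fix a box with integer corners and sides at most $\ell+2$. The variables $(H(t)-2\sqrt t)/(1+t^{1/6})$, $t\geq0$, are tight. By Lemma~\ref{lem:tv}, $L(Q)$ is therefore within $C\ell^{1/3}$ of $2\sqrt{|Q|}$ with probability at least $2/3$.

Now recall Talagrand's inequality \cite[Theorem 2.29]{JLR}. Let $L$ be a nonnegative integer-valued function of independent variables which changes by at most $1$ when one variable is changed, and such that, for each integer $r$, $L\geq r$ can be certified by $2r$ variables. If $M$ is a median of $L$, then $\pr(|L-M|\geq x)\leq4\exp(-x^2/(8(M+x)))$. To apply it, cut the two sides of $Q$ into short intervals and keep the first letter, if any, in each interval. The $LCS$ of the resulting words has the required properties, and it equals $L(Q)$ with probability tending to one as the mesh tends to zero. Its medians are then within $C\ell^{1/3}$ of $2\sqrt{|Q|}$. Taking $x=\tau^5$, so that $M+x\leq3\ell$, we get
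\[
\pr\big(|L(Q)-2\sqrt{|Q|}|>\tau^5+C\ell^{1/3}\big)\leq4e^{-\tau^2/24}.
\]
With probability at least $1-e^{-8\tau}$, none of these deviations occurs for the at most $(e^\tau+2)^4$ such boxes in $[0,e^\tau+1]^2$.

An arbitrary box with sides at most $\ell$ lies between two boxes with integer corners, the smaller one possibly empty, whose areas are within $4\ell+4$ of its own. On the above event, it therefore satisfies $|L(Q)-2\sqrt{|Q|}|\leq2\tau^5$.

For a general box, let $r:=\lceil(s_1+s_2)/\ell\rceil$. Placing $r$ equal boxes along its diagonal gives $L(Q)\geq2\sqrt{s_1s_2}-2\tau^5r$. Conversely, take the polygonal line through the lower corner, a longest chain and the upper corner, and cut it into $r$ pieces on each of which the sum of the coordinates increases by at most $\ell$. The boxes $Q_1,\dots,Q_r$ spanned by the pieces cover the chain, and $\sum_i\sqrt{|Q_i|}\leq\sqrt{s_1s_2}$ by the Cauchy--Schwarz inequality. So $L(Q)\leq2\sqrt{s_1s_2}+2\tau^5r$, and \eqref{eq:shape} follows.
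\end{proof}

\subsection{On the slope of near-optimal paths}

If $N\leq(\tau+1)R$, then $n\leq\tau^K/\rho$ and Proposition~\ref{prop:width} is trivial. For the rest of this section, let $N>(\tau+1)R$.

A \emph{path} is a continuous curve $\Gamma$ from $(0,0)$ to $(N,N)$, strictly increasing in both coordinates, and parametrized by the sum of the coordinates. Its \emph{weight} is the number of points of $\Pi$ on it. Let $L_*:=L((0,N]^2)$, and call a path \emph{near-optimal} if its weight is at least $L_*-\tau^2$. As is customary in first-passage percolation, see \cite{New}, the curvature of the limit shape prevents such a path from turning.

\begin{lem}\label{lem:slope}
On the event of Lemma~\ref{lem:shape}, if two points of a near-optimal path differ by $(s_1,s_2)$, with $s_1,s_2\geq0$, then
\[
s_2\leq\tfrac43s_1+5\ell\qquad\text{and}\qquad s_1\leq\tfrac43s_2+5\ell.
\]
\end{lem}

\begin{proof}
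For an interval $I=(t,t']$ of parameters, let $L(I):=L(\Gamma(t),\Gamma(t'))$. The weight of $\Gamma$ on $I$ is at least $L(I)-\tau^2$, since this portion may be replaced by a longest chain. If $I'$ and $I''$ are the two halves of $I$, then
\begin{equation}\label{eq:halves}
L(I')+L(I'')\geq L(I)-\tau^2.
\end{equation}
If $\Gamma$ moves by $(s_1,s_2)$ on $I$, call $\theta:=(s_1-s_2)/|I|$ the \emph{tilt} of $I$. Then $2\sqrt{s_1s_2}=|I|\varphi(\theta)$, where $\varphi(\theta)=\sqrt{1-\theta^2}$. The two halves have tilts $\theta\pm h$, for some $h$. As $\varphi''\leq-1$, we have $\varphi(\theta+h)+\varphi(\theta-h)\leq2\varphi(\theta)-h^2$. For $|I|\geq2\ell$, \eqref{eq:shape} and \eqref{eq:halves} thus give
\[
\tfrac12h^2|I|\leq2\tau^{-3}(2|I|+3\ell)+\tau^2\leq8\tau^{-3}|I|,
\]
that is, $|h|\leq4\tau^{-3/2}$.

Start from $(0,2N]$, whose tilt is zero, and halve all the intervals until their length belongs to $[\ell,2\ell)$. This takes at most $2\tau$ steps, so the final tilts are at most $8\tau^{-1/2}\leq1/7$ in absolute value. Any interval is a union of final intervals and of at most two pieces of length at most $2\ell$. Hence $|s_1-s_2|\leq(s_1+s_2)/7+4\ell$, which implies the claim.
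\end{proof}

\subsection{On the number of competing paths}

The \emph{strips} are the intervals $V_j:=(jR,(j+1)R]$, $0\leq j<\lfloor N/R\rfloor$. A \emph{cell} over $V_j$ is a box $Q=V_j\times W$, where $W\subset(0,N]$ has integer endpoints and $R/2\leq|W|\leq2R$. If $z$ and $z'$ are its lower and upper corners, let
\[
L_{\rm out}(Q):=L((0,0),z)+L(z',(N,N)),\qquad h(Q):=2\sqrt{|Q|}+4\sigma.
\]
Clearly $L_{\rm out}(Q)+L(Q)\leq L_*$. The cell is \emph{competitive} if $L_{\rm out}(Q)+L(Q)\geq L_*-\sigma$, and it is \emph{ordinary} if $L(Q)\leq h(Q)$.

The idea is that every near-optimal path frequently crosses an ordinary competitive cell. But there cannot be many such cells over one strip, for otherwise the letters of that strip would very likely have produced a chain longer than $L_*$. Arguments based on resampling a region occur in many forms in last-passage percolation, see, e.g., \cite{BSS}.

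\begin{lem}\label{lem:ordinary}
With probability at least $1-e^{-8\tau}$, every sequence of $\tau$ cells, each starting at the upper corner of the preceding one, contains an ordinary cell.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:tails} and~\ref{lem:tv}, a given cell fails to be ordinary with probability at most $R^{-5}+40\lambda_*R^3\leq R^{-3}$. The cells of a sequence have disjoint projections on both axes, so these events are independent. There are at most $e^{2\tau}(2R)^\tau$ sequences, and $e^{2\tau}(2R)^\tau R^{-3\tau}\leq e^{-8\tau}$.
\end{proof}

\begin{lem}\label{lem:few}
With probability at least $1-e^{-8\tau}$, there is no strip over which lie $J$ pairwise disjoint cells, all ordinary and competitive.
\end{lem}

\begin{proof}
We first show that few letters of the second word are repeated in any small set. Let $U\subset(0,N]$ be a union of at most $2RJ$ unit intervals with integer endpoints, let $I$ be one of them, and consider
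\[
\Sigma(U,I):=\sum_a\lambda_a\ind_{|\zeta_a\cap I|=|\zeta_a\cap U|=1}.
\]
Its mean is $\sum_a\lambda_a^2e^{-\lambda_a|U|}\geq1-2\lambda_*RJ\geq1-1/(4R)$. Its terms are independent and nonnegative, and their second moments sum to at most $\lambda_*$. Chernoff's method, with $e^{-x}\leq1-x+x^2/2$ for $x\geq0$, gives
\[
\pr\Big(\Sigma(U,I)<1-\frac1{2R}\Big)\leq\exp\Big(-\frac1{32\lambda_*R^2}\Big).
\]
There are at most $e^{\tau(2RJ+1)}$ choices of $(U,I)$. So the event $\mathcal E$ that $\Sigma(U,I)\geq1-1/(2R)$ for all of them has probability at least $1-e^{-9\tau}$.

Fix a strip $V$. Let $\mathcal F$ be the $\sigma$-field generated by all the $\zeta_a$'s and by the restrictions of the $\xi_a$'s to the complement of $V$. The event $\mathcal E$ is $\mathcal F$-measurable, and so is $L_{\rm out}(Q)$ for each cell $Q$ over $V$. Among the families of $J$ pairwise disjoint cells over $V$, if there are any, choose by a fixed rule one which maximizes
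\[
\min_{1\leq i\leq J}\big(L_{\rm out}(Q_i)+h(Q_i)\big).
\]
This family, $Q_i=V\times W_i$, is $\mathcal F$-measurable. If some family consists of ordinary competitive cells, the above maximum is at least $L_*-\sigma$. Since $L_*\geq L_{\rm out}(Q_i)+L(Q_i)$, we then have
\begin{equation}\label{eq:allsmall}
L(Q_i)\leq h(Q_i)+\sigma\qquad\text{for all }i\in\ens J.
\end{equation}

Let us bound the probability of \eqref{eq:allsmall} given $\mathcal F$, on $\mathcal E$. Let $U:=\bigcup_iW_i$. The letters $a$ such that $\zeta_a\cap U$ is a single point, lying in $W_i$, have total $\lambda$-mass at least $|W_i|(1-1/(2R))\geq|W_i|-1$. Choose among them a set $\mathcal A_i$ whose mass belongs to $[|W_i|-1,|W_i|]$. Let $L_i\leq L(Q_i)$ be the largest size of a chain in $Q_i$ using only letters of $\mathcal A_i$. The sets $\mathcal A_i$ are disjoint, so the $L_i$'s are conditionally independent.

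Stack intervals of lengths $\lambda_a$, $a\in\mathcal A_i$, in the order in which these letters occur in $W_i$. Give each point of $\xi_a\cap V$ an independent uniform ordinate in the interval of $a$. This produces a Poisson process of unit intensity on a rectangle of area $t\in[|Q_i|-R,|Q_i|]\subset[R^2/3,2R^2]$. Its longest chain has size $L_i$, unless $|\xi_a\cap V|\geq2$ for some $a\in\mathcal A_i$. This exception has probability at most $\sum_{a\in\mathcal A_i}\lambda_a^2R^2/2\leq\lambda_*R^3$. As $h(Q_i)+\sigma\leq2\sqrt t+2+5\sigma\leq2\sqrt t+6\sigma$, Lemma~\ref{lem:tails} gives
\[
\pr\big(L_i>h(Q_i)+\sigma\,\big|\,\mathcal F\big)\geq R^{-C_0}-\lambda_*R^3\geq\tfrac12R^{-C_0}.
\]
On $\mathcal E$, the conditional probability of \eqref{eq:allsmall} is therefore at most $\exp(-JR^{-C_0}/2)=e^{-10\tau}$. It remains to sum over the at most $e^\tau$ strips and to add $\pr(\mathcal E^c)$.
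\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
We work on the events of Lemmas~\ref{lem:shape}, \ref{lem:ordinary} and~\ref{lem:few}, and on the event that each interval $(k,k+1]$, with $k$ an integer in $[0,N)$, contains at most $2/\rho$ points of $\zeta$. The latter fails with probability at most $e^\tau e^{-1/(3\rho)}\leq e^{-8\tau}$.

Let $\Gamma$ be a near-optimal path, and let $y_j$ be its height at the abscissa $jR$. By Lemma~\ref{lem:slope}, $Q_j:=V_j\times(\lfloor y_j\rfloor,\lfloor y_{j+1}\rfloor]$ is a cell. The three boxes which define $L_{\rm out}(Q_j)+L(Q_j)$ contain all the points of $\Pi$ on $\Gamma$, except those with heights in $(\lfloor y_j\rfloor,y_j]$ or in $(\lfloor y_{j+1}\rfloor,y_{j+1}]$. Each of these two pieces of $\Gamma$ has height at most $1$ and width at most $6\ell$, hence weight at most $\ell$ by \eqref{eq:shape}. Since $\tau^2+2\ell\leq\sigma$, every $Q_j$ is competitive.

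Now take $x\in(0,N)$, and let $E_x$ be the set of those $y$ such that $(x,y)$ lies on a near-optimal path. Choose $\tau$ consecutive strips contained in $[x-(\tau+1)R,x+(\tau+1)R]$. By Lemma~\ref{lem:ordinary}, each $y\in E_x$ provides an ordinary competitive cell $V\times W$ over one of them. By Lemma~\ref{lem:slope}, $W\subset[y-2\tau R,y+2\tau R]$. If $E_x$ contained $\tau J$ points at mutual distances greater than $4\tau R$, then $J$ of their cells would lie over the same strip and be disjoint, contradicting Lemma~\ref{lem:few}. So $E_x$ is covered by $\tau J$ intervals of length $8\tau R$, and hence by $9\tau^2RJ$ unit intervals with integer endpoints. It therefore meets at most
\[
9\tau^2RJ\,(2/\rho+1)\leq540\,\tau^3R^{C_0+1}/\rho\leq\tau^K/\rho
\]
of the components of $(0,N)\setminus\zeta$. This holds for all $x$ at once, and also with the two axes exchanged, outside an event of probability at most $8e^{-8\tau}$.

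Finally, condition on $\xi$ and $\zeta$ both having exactly $n$ points in $(0,N)$. This event has probability at least $1/(e^2n)$, and the conditioning does not change the law of the letters. Let $x_i$ be a point in the component of $(0,N)\setminus\xi$ which follows the $i$-th point of $\xi$, and define $y'_j$ in the same way from $\zeta$. If $\delta(i,j)\leq\tau^2$, joining longest chains below and above $(x_i,y'_j)$ gives a near-optimal path, so $y'_j\in E_{x_i}$. Hence $\pr(\deg G_{\tau^2}>\tau^K/\rho)\leq8e^2ne^{-8\tau}\leq e^{-5\tau}$.
\end{proof}

\section{On the expected length as a function of the law}\label{sec:law}

\subsection{A sharp Russo--Margulis formula}

We keep the notations $\rho=\|p\|$ and $N=n\rho$.

\begin{thm}\label{thm:derivative}
For every $\eta\in(0,1)$ there is $\tau_0$ such that, if \eqref{eq:standing} holds for an integer $\tau\geq\tau_0$, then for all distinct letters $a,b$,
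\[
\Big|\sum_{v=1}^{2n}\esp g_v^{a,b}-2n^2\mu'(N^2)(p_a-p_b)\Big|\leq2\eta\,n^2\mu'(N^2)\,|p_a-p_b|.
\]
\end{thm}

\begin{proof}
Let $\nu:=\min(n,1/\rho)\geq1$. By Lemma~\ref{lem:concave},
\begin{equation}\label{eq:order}
n^2\mu'(N^2)\asymp n\nu.
\end{equation}
Apply Proposition~\ref{prop:generic} with $t=2\tau$ and $\Delta=\min(n,\tau^K/\rho)\leq\tau^K\nu$. Its assumptions hold, since $p_a+p_b\leq2\tau^{-3K}\rho$ and $\rho\nu\leq1$. No degree exceeds $n$, so Proposition~\ref{prop:width} gives $\pr(\deg G_{6t}>\Delta)\leq e^{-5\tau}$. Therefore
\begin{equation}\label{eq:onesite}
\big|\esp g_v^{a,b}-(p_a-p_b)A_v\big|\leq|p_a-p_b|\big(208\tau^{-K}\nu+8e^{-3\tau}\big)\leq|p_a-p_b|\,\frac\nu\tau.
\end{equation}
Let $A:=\sum_{v\leq n}A_v=\sum_{v>n}A_v$ be the expected number of pivotal pairs. In view of \eqref{eq:order} and \eqref{eq:onesite}, it suffices to prove that $A\sim n^2\mu'(N^2)$ along any sequence of triples $(\tau,p,n)$ satisfying \eqref{eq:standing} with $\tau\to\infty$. Passing to a subsequence, we may assume that $N\to N_0\in[0,\infty]$.

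If $N_0=0$, the two words have no common letter with probability at least $1-N^2$, and then all the pairs are pivotal. So $A\sim n^2\sim n^2\mu'(N^2)$.

Let now $N_0>0$. Then $n\to\infty$, since $\rho\to0$. Let $f(k):=\esp LCS(X_1\cdots X_k;Y_1\cdots Y_n)$, extended to a concave function by linear interpolation. Add to the alphabet a letter $b$ of probability zero. Putting $b$ at a site almost surely amounts to deleting that site, so $\sum_ap_a\esp g_v^{a,b}=f(n)-f(n-1)$ for every $v\leq n$. Multiplying \eqref{eq:onesite} by $p_a$, and summing over $a$ and over $v\leq n$,
\[
\big|n(f(n)-f(n-1))-\rho^2A\big|\leq\rho^2n\nu/\tau.
\]
It is thus enough to show that
\begin{equation}\label{eq:increment}
n(f(n)-f(n-1))\sim N^2\mu'(N^2).
\end{equation}
The left-hand side is the left derivative at $1$ of the concave function $x\mapsto f(xn)$. Fix $x\in(0,2)$ and a small $\eta'>0$. By the law of large numbers for $\xi$ and $\zeta$, with probability tending to one,
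\[
L(Q_-)\leq LCS(X_1\cdots X_{\lfloor xn\rfloor};Y_1\cdots Y_n)\leq L(Q_+),\qquad Q_\pm:=(0,(1\pm\eta')xN]\times(0,(1\pm\eta')N].
\]
By \eqref{eq:first}, the middle term divided by $N$ is uniformly integrable.

If $N_0<\infty$, Lemma~\ref{lem:tv} shows that $L(Q_\pm)$ converges in law to $H((1\pm\eta')^2xN_0^2)$. Letting $\eta'\to0$, we get $f(xn)\to\mu(xN_0^2)$.

If $N_0=\infty$, apply Lemma~\ref{lem:shape} with $\tau':=\lceil\log(3N)\rceil$ in place of $\tau$. This is allowed, since $\tau'\to\infty$, $\tau'\leq\tau$, and that lemma only uses the first condition in \eqref{eq:standing}. It gives $L(Q_\pm)/N\to2(1\pm\eta')\sqrt x$ in probability, and so $f(xn)/N\to2\sqrt x$.

In both cases, concave functions converge on $(0,2)$ to a differentiable limit, so their left derivatives at $1$ converge to the derivative of the limit. This is \eqref{eq:increment}, since $N^2\mu'(N^2)\sim N$ in the second case.
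\end{proof}

\subsection{Majorization and the uniform law}

We use Alexander's rate of convergence \cite{Ale}, see also \cite[(1.1) and Theorem 1.1]{LMT}: for $n$ larger than an absolute constant, and for every law $p$ on a finite alphabet,
\begin{equation}\label{eq:alexander}
0\leq\gamma(p)-\frac{\esp_pLC_n}{n}\leq C\sqrt{\frac{\log n}{n}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
Let $\kappa:=1/(6K)$ and $\tau:=\lceil\varepsilon^{-\kappa}\rceil$, so that $\varepsilon\leq\tau^{-3K}$ for small $\varepsilon$. Since $p$ majorizes $q$, a rearrangement of $q$ is reached from $p$ by finitely many transfers of mass from a larger coordinate to a smaller one, none of which reverses the order of these two coordinates \cite[Section 2.19]{HLP}. Perform these transfers continuously. Every law $p'$ met on the way has $\|p'\|_\infty\leq\|p\|_\infty$ and $\|p'\|\geq\|q\|$, and so it satisfies \eqref{eq:standing}.

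The derivative of $\mu(n^2\|p'\|^2)$ in the direction $e_a-e_b$ is $2n^2\mu'(n^2\|p'\|^2)(p'_a-p'_b)$. In particular, this function decreases along each transfer. By \eqref{eq:russo} and Theorem~\ref{thm:derivative}, the derivative of $\esp_{p'}LC_n$ is the same, up to a factor in $[1-\eta,1+\eta]$. Integration gives \eqref{eq:schur}.

For \eqref{eq:schurgamma}, take $n=\lfloor\exp(\varepsilon^{-\kappa})\rfloor$ and write
\[
\frac{\mu(n^2\|p\|^2)-\mu(n^2\|q\|^2)}{n}=\int_{\|q\|}^{\|p\|}2nx\,\mu'(n^2x^2)\,dx.
\]
By Lemma~\ref{lem:concave}, the integrand is bounded, and it is within $\eta/2$ of $2$ once $nx$ exceeds a constant $C_\eta$. The integral is thus within $\eta(\|p\|-\|q\|)/2+CC_\eta/n$ of $2(\|p\|-\|q\|)$. Now apply \eqref{eq:schur}, with $\eta/5$ in place of $\eta$, and \eqref{eq:alexander}. For small $\varepsilon$, the additive errors sum to less than $\exp(-\varepsilon^{-\kappa}/3)$.
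\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Apply \eqref{eq:schurgamma} with $p=\un_m$, $q=\un_{m+1}$ and $\varepsilon=2/\sqrt m$, and note that $2(m^{-1/2}-(m+1)^{-1/2})\sim m^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Split each letter with $p_a>6/m$ into $\lceil mp_a/6\rceil$ equally likely new letters, whose probabilities then lie in $(3/m,6/m]$. Let $r<m/3$ be the total number of new letters. Let $p'$ be the resulting law, on $m'$ letters, where $m\leq m'\leq m+r$. Merging letters cannot shorten a common subsequence, so $\esp_pLC_n\geq\esp_{p'}LC_n$.

Let $t_0:=1/m'$, $t_1:=1/m$ and $t_2:=\|p'\|^2$, so that $t_2-t_0=\|p'-\un_{m'}\|^2$. If $r=0$, then $t_0=t_1$ and $t_2-t_0=\|p-\un_m\|^2$. If $r>0$, then $t_1-t_0\leq r/m^2$, while the new letters alone contribute at least $4r/m^2$ to $t_2-t_0$. In both cases,
\[
t_1-t_0\leq\frac{t_2-t_0}4\qquad\text{and}\qquad t_2-t_0\geq D:=\min\big(\|p-\un_m\|^2,m^{-2}\big).
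\]
The three numbers $t_i$ belong to $[3/(4m),6/m]$. By Lemma~\ref{lem:concave}, the derivative of $M(t):=\mu(n^2t)$ on this interval lies between $c_1\Lambda$ and $C_1\Lambda$, where $\Lambda:=\min(n^2,n\sqrt m)$ and $c_1,C_1>0$ are absolute constants.

Both $p'$ and $\un_m$ majorize $\un_{m'}$, and Theorem~\ref{thm:schur} applies to both pairs with $\varepsilon=7/\sqrt m$. Let $\eta$ be a small absolute constant. For $m$ large and $n\leq n_m:=\lfloor\exp((\sqrt m/7)^\kappa)\rfloor$,
\begin{align*}
\esp_pLC_n-\esp_{\un_m}LC_n&\geq(1-\eta)\big(M(t_2)-M(t_0)\big)-(1+\eta)\big(M(t_1)-M(t_0)\big)\\
&=(1-\eta)\big(M(t_2)-M(t_1)\big)-2\eta\big(M(t_1)-M(t_0)\big)\\
&\geq\Big(\frac34(1-\eta)c_1-\frac12\eta C_1\Big)\Lambda(t_2-t_0)\geq\frac{c_1}2\Lambda D.
\end{align*}
This proves (i), with $c:=\min(c_1/2,\kappa/3)$, as well as (ii) for $n\leq n_m$.

Finally, use the last inequality at $n=n_m$, together with \eqref{eq:alexander}. For every $n\geq n_m$, and also in the limit $n\to\infty$,
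\[
\frac{\esp_pLC_n-\esp_{\un_m}LC_n}{n}\geq\frac{c_1}2\sqrt m\,D-C\sqrt{\frac{\log n_m}{n_m}}.
\]
Since $c<\kappa/2$, the right-hand side is positive when $m$ is large and $\|p-\un_m\|\geq\exp(-m^c)$.
\end{proof}

\subsection{A note on the variance}

Let us return to the question which motivated \cite[Section 4.4]{DH2}. There, $\Var LC_n$ is written as the sum of a non-increasing sequence $B_1(2n),\dots,B_{2n}(2n)$, whose last term is
\[
B_{2n}(2n)=\frac1{2n}\sum_{v=1}^{2n}\Var\esp(LC_n\,|\,Z_v).
\]
In our range of parameters, this term has an explicit lower bound at each non-uniform law, however small its bias.

\begin{cor}
Let $\eta\in(0,1)$ and let $\varepsilon$ be small enough in terms of $\eta$. If $\|p\|_\infty\leq\varepsilon\|p\|$ and $n\leq\exp(\varepsilon^{-\kappa})$, then
\[
\Var LC_n\geq2nB_{2n}(2n)\geq2(1-\eta)^2\,n^3\mu'(n^2\|p\|^2)^2\Big(\sum_ap_a^3-\|p\|^4\Big).
\]
Here $n^3\mu'(n^2\|p\|^2)^2\sim n/\|p\|^2$ as $n\|p\|\to\infty$, and the last factor vanishes only if $p$ is uniform on its support.
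\end{cor}

\begin{proof}
The first inequality is that of \cite{DH2}. Next, by the Cauchy--Schwarz inequality,
\[
2nB_{2n}(2n)=\frac12\sum_{a\neq b}p_ap_b\sum_{v=1}^{2n}\big(\esp g_v^{a,b}\big)^2\geq\frac1{4n}\sum_{a\neq b}p_ap_b\Big(\sum_{v=1}^{2n}\esp g_v^{a,b}\Big)^2.
\]
Now use Theorem~\ref{thm:derivative}, with $\tau=\lceil\varepsilon^{-\kappa}\rceil$, and the identity $\sum_{a,b}p_ap_b(p_a-p_b)^2=2(\sum_ap_a^3-\|p\|^4)$.
\end{proof}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item No attempt has been made to optimize $\kappa$, $c$ or $m_0$.
\item The upper bound on $n$ is needed for the union bounds of Section~\ref{sec:width}, and because $|F|$ is only bounded by $2n$ on an exceptional event. The exceptional ball in Theorem~\ref{thm:min}(ii) comes from this restriction, through \eqref{eq:alexander}. To remove the ball by the present approach, one would have to bound the contribution of the exceptional event by a small multiple of $|p_a-p_b|$, uniformly in $n$. We have not been able to do so.
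\end{enumerate}
\end{rem}

\end{document}
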